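# A short proof of higher-order total variation bounds for expectations of point-symmetric periodic and half-periodic functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Van der Laan et al. (Comput Manag Sci 15:325–349, 2018) bound the expectation of a bounded point-symmetric periodic function, and of its restriction to a half-line, when the density and its first $n$ derivatives are continuous and of bounded variation. We give one short, self-contained proof of both bounds, for every $n$ and with the original constants. A single estimate on sums of increments replaces the total variation analysis of packed densities. Under the same assumptions, this estimate also shows that their recursively defined bounding function can be replaced by a truncated parabola that is nowhere larger.

**Keywords** Stochastic integer programming · Total variation · Error bounds

## 1 Introduction

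The motivation for this paper is the two-stage stochastic program

$$\min_x\{cx+Q(z): Ax\ge b,\ z=Tx,\ x\in X\}$$

with one-dimensional simple integer recourse (SIR), that is,

$$Q(z):=\mathbb E_\omega\big[\lceil\omega-z\rceil^+\big],\qquad z\in\mathbb R.$$

Here $x$ is chosen before the random variable $\omega$ is observed, and any shortage is then covered in whole units. Because $Q$ need not be convex, van der Vlerk (1995) proposes replacing it by a convex function $\hat Q$. One then needs a bound on $\|\hat Q-Q\|_\infty$.

Romeijnders et al. (2016) obtain such a bound by estimating expectations of periodic functions in terms of the total variation of the probability density function (pdf) $f$ of $\omega$. Kryeziu (2026, Appendix D) derives a periodic estimate of this kind using integration by parts. Van der Laan et al. (2018) also bring in the total variations of $f',\dots,f^{(n)}$. Their main results, Theorems 2 and 3, treat point-symmetric periodic and half-periodic functions, respectively. Theirs is the only proof of these results that we know of.

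That proof tracks total variation through two constructions, packing and symmetrization. It converts the outcome into pointwise bounds by contradiction and propagates these from high to low derivatives. Finally, it removes density-dependent constants by a monotonicity argument.

We show that total variation need not be tracked through either construction. Differences of the symmetrized function and of its derivatives are sums of increments of $f^{(k)}$ over non-overlapping intervals, and such sums can be bounded directly. This gives one inequality between two arbitrary points, from which every term of the bound is read off by choosing the second point. The inequality does not depend on which periods are summed, so the half-periodic case requires no separate estimate.

From van der Laan et al. (2018) we retain the symmetrized function, its endpoint values, the use of the mean-value theorem, and the backward induction that matches the definition of the bound. The estimate on increments is classical. Dümbgen and Leuenberger (2008, Theorem 1) apply it to the range of a density reduced modulo one, in work on Benford's law. They also give higher-order bounds, but do not consider the half-periodic case or the recursion studied here.

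Section 2 defines the bounds and Sect. 3 contains the entire proof. Section 4 derives a sharper bound as a by-product and applies it to SIR models. Section 5 concludes.

## 2 Total variation error bounds

We first specify the densities and the functions to which the bounds apply.

**Definition 1** The total variation $|\Delta|u(I)$ of $u:\mathbb R\to\mathbb R$ on an interval $I$ is the supremum of $\sum_i|u(x_{i+1})-u(x_i)|$ over finite increasing sequences in $I$. We abbreviate $|\Delta|u(\mathbb R)$ to $|\Delta|u$. For an integer $n\ge0$, the class $\mathcal F_n$ consists of the pdfs $f$ for which $f=f^{(0)},f^{(1)},\dots,f^{(n)}$ exist, are continuous, and have finite total variation.

**Definition 2** A bounded measurable function $\varphi:\mathbb R\to\mathbb R$ with period $p>0$ is *point-symmetric periodic*, or PSP($p$), if $\varphi(p-x)=-\varphi(x)$ for almost all $x\in[0,p]$. The corresponding *half-periodic* function is $\psi:=\varphi\,\mathbf 1_{[0,\infty)}$.

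For instance, the shifted LP-relaxation $\hat Q(z):=\mathbb E_\omega[(\omega-z+1/2)^+]$ of Romeijnders et al. (2016) satisfies

$$\hat Q(z)-Q(z)=\mathbb E_\omega[\psi(\omega-z+1/2)],\tag{1}$$

where $\psi$ corresponds to the PSP(1) function $\varphi(t)=t-\lceil t-1/2\rceil$.

Throughout, we write $h:=p/2$. The functions $q_k$ below are the functions $q_k^n$ of van der Laan et al. (2018).

**Definition 3** Given $B_k>0$ and $\gamma_k\ge0$ for $k=0,\dots,n$, put

$$w_k:=\begin{cases}B_k/4,&k\text{ even},\\ \gamma_{k-1}/p+B_k/2,&k\text{ odd}.\end{cases}$$

On $[0,h]$, let $q_n(x):=w_n$ and, for $k=n-1,\dots,0$,

$$q_k(x):=\min\Big\{w_k,\ \frac{\gamma_k}{2}+\int_0^xq_{k+1},\ \int_x^hq_{k+1}\Big\},\qquad k\text{ even},\tag{2}$$

$$q_k(x):=\min\Big\{w_k,\ \frac{\gamma_{k-1}}{p}+\max\Big\{\int_0^xq_{k+1},\ \int_x^hq_{k+1}\Big\}\Big\},\qquad k\text{ odd}.\tag{3}$$

## 3 Proving the bounds on the expectation of periodic functions

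Section 3.1 records what we need about total variation, and Sect. 3.2 deduces the bounds.

### 3.1 Sums of increments

A function that vanishes at $\pm\infty$ rises as much as it falls. Part (ii) of the following lemma expresses this.

**Lemma 1** *Let $u:\mathbb R\to\mathbb R$ be integrable with $|\Delta|u\le B<\infty$, and let $I_j:=[jp,jp+p]$. Then*

(i) $\sum_{j\in\mathbb Z}\sup_{I_j}|u|<\infty$, *and*

(ii) $\big|\sum_i(u(b_i)-u(a_i))\big|\le B/2$ *for every countable family of intervals $[a_i,b_i]$ with disjoint interiors.*

*Proof* For (i), sum the inequalities $\sup_{I_j}|u|\le p^{-1}\int_{I_j}|u|+|\Delta|u(I_j)$.

The series in (ii) converges absolutely since $|\Delta|u<\infty$, so it suffices to treat finite families. By (i), $u$ vanishes at $\pm\infty$. Hence, if its increments over the intervals add up to $s$, its increments over the gaps, including the two unbounded gaps, add up to $-s$. Thus $2|s|\le B$. $\square$

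### 3.2 Error bounds

After taking the supremum over $f$, parts (a) and (b) below are Theorems 2 and 3 of van der Laan et al. (2018).

**Theorem 1** *Let $n\ge0$, let $\varphi$ be PSP($p$), and let $\psi=\varphi\,\mathbf 1_{[0,\infty)}$. Let $f\in\mathcal F_n$ satisfy $|\Delta|f^{(k)}\le B_k$ for $k=0,\dots,n$.*

(a) *With $\gamma_k=0$ for all $k$ in Definition 3,*

$$\big|\mathbb E_f[\varphi(\omega)]\big|\le2\int_0^{p/2}|\varphi(x)|\,q_0(x)\,dx.$$

(b) *If also $\|f^{(k)}\|_\infty\le C_k$ for $k=0,\dots,n$, then with $\gamma_k=C_k$ in Definition 3,*

$$\big|\mathbb E_f[\psi(\omega)]\big|\le2\int_0^{p/2}|\varphi(x)|\,q_0(x)\,dx.$$

*Proof* Let $J=\mathbb Z$ in case (a) and $J=\{0,1,2,\dots\}$ in case (b), and put

$$g(x):=\frac12\sum_{j\in J}\big[f(jp+x)-f(jp+p-x)\big],\qquad x\in[0,h].$$

Splitting the expectation into periods and reflecting the right half of each period shows that it equals $2\int_0^h\varphi g$. It therefore suffices to prove $|g|\le q_0$.

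Each $f^{(k)}$ is integrable, because $f$ is a pdf and $\int|f^{(k)}|=|\Delta|f^{(k-1)}$ for $1\le k\le n$. By Lemma 1(i), the series and its first $n$ termwise derivatives converge uniformly. So $g$ is $n$ times continuously differentiable, with

$$2g^{(k)}(x)=\sum_{j\in J}\big[f^{(k)}(jp+x)-(-1)^kf^{(k)}(jp+p-x)\big].\tag{4}$$

For even $k$, every term vanishes at $x=h$. At $x=0$ the series telescopes, to $0$ in case (a) and to $f^{(k)}(0)$ in case (b). Hence

$$g^{(k)}(h)=0\quad\text{and}\quad|g^{(k)}(0)|\le\gamma_k/2,\qquad k\text{ even}.\tag{5}$$

Next, let $0\le x<y\le h$. By (4),

$$2\big(g^{(k)}(y)-g^{(k)}(x)\big)=L+(-1)^kR,$$

where $L$ and $R$ are the sums over $j\in J$ of the increments of $f^{(k)}$ on $[jp+x,\,jp+y]$ and on $[jp+p-y,\,jp+p-x]$, respectively. All these intervals have disjoint interiors, so Lemma 1(ii) bounds each of $|L|$, $|R|$ and $|L+R|$ by $B_k/2$. Thus, for all $x,y\in[0,h]$,

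$$|g^{(k)}(x)-g^{(k)}(y)|\le\beta_k:=\begin{cases}B_k/4,&k\text{ even},\\ B_k/2,&k\text{ odd}.\end{cases}\tag{6}$$

We now obtain $|g^{(k)}|\le q_k$ for $k=n,\dots,0$ in turn. By (6) and the induction hypothesis $|g^{(k+1)}|\le q_{k+1}$,

$$|g^{(k)}(x)|\le|g^{(k)}(y)|+\min\Big\{\beta_k,\ \Big|\int_y^xq_{k+1}\Big|\Big\},\qquad x,y\in[0,h].\tag{7}$$

For $k=n$ there is no hypothesis, and the entries containing integrals are omitted from (2), (3) and (7). It remains to choose $y$.

- For even $k$, use (5). The choice $y=h$ gives the first and third entries of the minimum in (2), and $y=0$ gives the second.
- For odd $k$, the mean-value theorem and (5), applied to $g^{(k-1)}$, provide a point $y$ with $|g^{(k)}(y)|=|g^{(k-1)}(0)|/h\le\gamma_{k-1}/p$. This choice gives both entries of the minimum in (3), since $q_{k+1}\ge0$ and the interval between $x$ and $y$ lies in $[0,x]$ or in $[x,h]$. $\square$

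**Remark 1** Inequality (6) replaces Lemmas 1(iii), 2(ii), 3(iii) and 3(v) of van der Laan et al. (2018), the first of which they justify by reference to Romeijnders et al. (2016). Its constants are already those of the theorem, so their monotonicity result (Lemma 4) is not needed either. In the half-periodic case, they reach the constant $B_k/4$ by cancelling a term $|f^{(k)}(0)|$ in one estimate against the same term in another. No such term enters (6), because the negative half-line simply belongs to one of the gaps in the proof of our Lemma 1.

## 4 Applications and examples

This section is not needed for Theorem 1. We show that (5) and (6) also give a sharper bound whose definition involves no iterated integrals, and we evaluate it for SIR models.

### 4.1 A truncated parabola

We define functions $v_k$ on $[0,h]$ for even $k\le n$, in decreasing order of $k$. If $n$ is even, let $v_n:=B_n/4$. For even $k<n$, let

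$$a_k:=\min\Big\{\frac{B_{k+1}}p,\ \frac12\max_{[0,h]}v_{k+2}\Big\},$$

omitting the second entry if $k=n-1$, and set

$$P_k(x):=(h-x)\Big(\frac{\gamma_k}p+a_kx\Big),\qquad v_k:=\min\{B_k/4,\ P_k\}.$$

Only one number is passed from each level to the next. The proof below uses linear interpolation, as Dümbgen and Leuenberger (2008, Theorem 3) do to obtain parabolic bounds in the periodic case.

**Proposition 1** *Under the assumptions of Theorem 1, both of its bounds hold with $v_0$ in place of $q_0$. Moreover, $v_0\le q_0$ on $[0,h]$.*

*Proof* We show by backward induction that $|g^{(k)}|\le v_k\le q_k$ for even $k$. If $k=n$, then $v_n=q_n$ and this was proved above.

Let $k<n$ and $u:=g^{(k)}$. Since $u(h)=0$,

$$u(x)=\frac{h-x}{h}\,u(0)+\frac{x(h-x)}h\int_0^1\big[u'(tx)-u'(x+t(h-x))\big]\,dt.$$

By (6), the integral is at most $B_{k+1}/2$ in absolute value. If $k+2\le n$, it is also at most $Mh/2$, where $M:=\max v_{k+2}$, because $|u''|\le M$ and the two arguments of $u'$ are on average $h/2$ apart. So it is at most $ha_k$, and (5) gives $|u|\le P_k$. As $|u|\le B_k/4$ by (5) and (6), we have $|u|\le v_k$.

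To compare $v_k$ with $q_k$, note that $B_{k+1}/2\ge a_k|h-2x|$. If $k+2\le n$, then $v_{k+2}$ is concave and non-negative, so its integral over $[0,h]$ is at least $Mh/2$. Removing the shorter of $[0,x]$ and $[x,h]$ from this integral and using $q_{k+2}\ge v_{k+2}$ yields

$$\max\Big\{\int_0^xq_{k+2},\ \int_x^hq_{k+2}\Big\}\ge\frac{Mh}2-M\min\{x,h-x\}=\frac M2|h-2x|\ge a_k|h-2x|.$$

Whether or not $k+2\le n$, Definition 3 now gives

$$q_{k+1}(x)\ge\gamma_k/p+a_k|h-2x|\ge|P_k'(x)|.$$

Integrating from the endpoints, where $P_k(0)=\gamma_k/2$ and $P_k(h)=0$, shows that $P_k$ is at most the second and third entries in (2). Thus $v_k\le q_k$. $\square$

### 4.2 Error bound for the shifted LP-relaxation

**Example 1** Let $f\in\mathcal F_1$ and $\varphi(t)=t-\lceil t-1/2\rceil$, so that $p=1$ and $\varphi(x)=x$ on $[0,1/2]$. Take $n=1$, $B_0=|\Delta|f$ and $B_1=|\Delta|f'$. Then $a_0=B_1$, and

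$$2\int_0^{1/2}x\,v_0(x)\,dx\le\min\Big\{\frac{B_0}{16},\ \frac{\gamma_0}{24}+\frac{B_1}{96}\Big\}.$$

In the periodic case this gives $|\mathbb E_f[\varphi(\omega)]|\le B_1/96$. For comparison, the bound of Theorem 1 equals $B_1/64$ when $B_1\le2B_0$.

In the half-periodic case we may take $\gamma_0=B_0/2$, since $f$ vanishes at $\pm\infty$. The assumptions are invariant under translations of $f$, so (1) yields

$$\|\hat Q-Q\|_\infty\le\min\Big\{\frac{|\Delta|f}{16},\ \frac{|\Delta|f}{48}+\frac{|\Delta|f'}{96}\Big\}.\qquad\diamond$$

## 5 Conclusion

For densities in $\mathcal F_n$, the bounds of van der Laan et al. (2018) for point-symmetric periodic and half-periodic functions both follow from the two-point inequality (7). The only quantitative fact about total variation behind it is that an integrable function of bounded variation rises as much as it falls. Under the same assumptions, the function $q_0$ can be replaced without loss by the minimum of a constant and a parabola.
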